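# Direct Fidelity Estimation with a Constant Number of Rounds of Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct fidelity estimation compares an experimental $n$-qubit state with a known pure target using single-qubit measurements. Grouping commuting operators lowers its cost, but the worst-case guarantee of the grouped protocol stays linear in the dimension $d=2^n$. We let each copy be read out in $r$ rounds. Each round measures one qubit-wise commuting group, in local frames that may depend on earlier outcomes. For every pure target and any fixed accuracy, $d^{O(\log r/\sqrt r)}$ copies then suffice. A constant number of rounds therefore brings the cost below any prescribed positive power of $d$. We also construct targets for which every $r$-round protocol needs $d^{\Omega(1/r^2)}$ copies, so the optimal exponent decays polynomially in $r$.

## 1 Introduction

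The fidelity with an intended pure state is a standard measure of how well a quantum device works. An estimate is most useful when the measurements behind it are much simpler than the preparation being tested. This favors protocols that act on one qubit at a time.

Direct fidelity estimation (DFE) [1, 2] is such a protocol, and it needs $O(d)$ copies at fixed accuracy. Barberà-Rodríguez, Navarro and Zambrano [3] refined it by sampling commuting groups of Pauli strings. This saves copies in simulations, although their worst-case bound is still $O(d)$. The sampling weights can be further optimized by semidefinite programming [4]. The best published bound we know for arbitrary targets and local measurements is $O(d^{0.9675})$, which Acharya, Dharmavarapu, Liu and Yu [5] proved for Pauli classical shadows [6]. Haar-typical targets need far fewer copies [7–9], but those results do not cover every state.

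Feed-forward offers another route. Gupta, He and O'Donnell [10] certify any pure state from $O(n/\epsilon)$ copies by choosing each measurement axis from the preceding outcomes. They also prove that exponentially many copies are needed without feed-forward. Their test separates fidelity above $1-\epsilon/2n$ from fidelity below $1-\epsilon$, so it does not estimate the fidelity. It also takes $n$ sequential rounds per copy. They ask whether the tolerance and the number of rounds can be improved.

Here we bound the cost of fidelity estimation as a function of the number of rounds. Let $\alpha(r)$ be the infimum of the exponents $\alpha$ for which $O(d^\alpha)$ copies and $r$ rounds suffice for all pure targets, at a fixed small error and failure probability. We prove that
$$
\Omega\!\left(\frac1{r^2}\right)\le \alpha(r)\le O\!\left(\frac{\log r}{\sqrt r}\right).
$$
Thus the factor $d$ in Ref. [3] can be replaced by $d^\alpha$ for any $\alpha>0$, with a number of rounds independent of $n$. No entangling gates, ancillas or assumptions on the experimental state are needed. The protocol does use two resources that Ref. [3] does not: feed-forward and axes other than the three Pauli axes. We show that neither can be dropped.

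Section 2 reviews grouped DFE and defines measurements in rounds. Section 3 constructs the estimator and bounds its cost. Section 4 proves the lower bound, and Section 5 concludes. Two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Direct fidelity estimation

Let $\rho=|\psi\rangle\langle\psi|$ be the target and $\sigma$ the experimental state, so that $F(\rho,\sigma)=\mathrm{Tr}(\rho\sigma)$. The protocol of Ref. [3] splits the Pauli expansion of $\rho$ into commuting groups and samples them according to their weights. It reaches error $2\epsilon$ with confidence $1-2\delta$ from an expected number of copies at most
$$
1+\frac1{\epsilon^2\delta}+\frac{2d}{\epsilon^2}\ln\frac2\delta. \tag{1}
$$
The measurements are local when the groups commute qubit-wise.

### 2.2 Measuring groups in rounds

For $e\in\mathbb R^3$ write $P(e)=e_1\sigma_x+e_2\sigma_y+e_3\sigma_z$. Assign a unit axis $e_i$ to each qubit in some set. The products of the operators $P_i(e_i)$ form a qubit-wise commuting group, and a *round* is the simultaneous measurement of these qubits along their axes.

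An *$r$-round measurement* performs $r$ rounds on one copy and measures each qubit at most once. The qubits and axes of a round may depend on classical randomness and on earlier outcomes. Rounds may be empty.

An operator $G$, not necessarily Hermitian, has *$r$-round cost at most $K$* if some $r$-round measurement has a complex output $f$ with
$$
|f|\le K,\qquad \mathbb E[f]=\mathrm{Tr}(G\sigma)\quad\text{for every state }\sigma.
$$
We need three rules.

**Sums.** Costs add. If $G_i$ has cost $K_i$, sample $i$ with probability proportional to $K_i$ and divide the output by that probability.

**Rank-one operators.** For a qubit basis $|\pm\rangle$, we have $|+\rangle\langle-|=\frac12[P(e')+iP(e'')]$ for two unit vectors $e',e''$. Choosing one of these axes at random measures this operator at cost one. Every matrix unit $|x\rangle\langle y|$ of a product basis therefore has one-round cost one. By the sum rule, $|u\rangle\langle v|$ has one-round cost at most $2^\nu$ for unit vectors on $\nu$ qubits.

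**Adding a round.** Fix a product basis $|x\rangle$, $x\in\{\pm1\}^m$, on $m$ qubits. Let $|c_{xy}|\le\Gamma$, with $c_{xy}=0$ unless $x$ and $y$ are within Hamming distance $k$. Suppose that $G_{xy}$ acts on the other qubits and has $(j-1)$-round cost at most $K$ whenever $c_{xy}\ne0$. Then, for every $0<t\le1$,
$$
\sum_{x,y}c_{xy}|x\rangle\langle y|\otimes G_{xy}
\quad\text{has $j$-round cost at most}\quad \Gamma K e^{2tm}t^{-k}. \tag{2}
$$
To see this, fix the set $S$ on which $x$ and $y$ differ, and fix $x_S$. In the first round, measure $|x_S\rangle\langle -x_S|$ as above and measure the other $m-|S|$ qubits in the product basis. This determines $x$ and $y$. Continue with $G_{xy}$, and output $c_{xy}$ times the product of the two outputs. Each choice of $(S,x_S)$ costs at most $\Gamma K$. The number of choices is at most $\sum_{s\le k}\binom ms2^s\le t^{-k}(1+2t)^m$.

### 2.3 Standard inequalities

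Throughout, $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors. We use the following results.

- **Hoeffding [11].** Draw $m$ values without replacement from a list contained in an interval of length $R$. If $Y$ is the sample mean minus the list mean, then $\mathbb E e^{\theta Y}\le e^{\theta^2R^2/8m}$ for all real $\theta$. The same bound holds for the mean of $m$ martingale differences, each conditionally confined to an interval of length $R$.
- **McDiarmid [12].** Let $U$ be uniform on $\{\pm1\}^m$. If two sets $A,A'$ are at Hamming distance at least $k$, then $U(A)U(A')\le e^{-k^2/m}$. This is the bounded-differences inequality applied to both tails of the distance from $A$.
- **Bonami [13].** A real polynomial $D$ of degree at most two in independent uniform signs satisfies $\mathbb ED^4\le81(\mathbb ED^2)^2$. By Hölder's inequality, $(\mathbb E|D|)^2\ge\mathbb ED^2/81$.

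## 3 Method

We approximate $\rho$ in operator norm by an operator of small cost. This gives the following guarantee.

**Theorem 1.** *Let $r\ge25$, $0<\epsilon,\delta<1$ and $n\ge r^{2r}\ln(2/\epsilon)$. For every pure target $\rho$ there is an $r$-round measurement with real output that has the following property. For every $\sigma$, the mean output on*
$$
N=\left\lceil \frac{8\,d^{\,22\log_2 r/\sqrt r}}{\epsilon^2}\ln\frac2\delta\right\rceil \tag{3}
$$
*copies is within $\epsilon$ of $F(\rho,\sigma)$ with probability at least $1-\delta$.*

The construction is recursive and treats $|u\rangle\langle v|$ for arbitrary unit vectors $u,v$. Choose a block $B$ of $m$ qubits and a product basis on it. Write
$$
|u\rangle=\sum_x\sqrt{p(x)}\,|x\rangle|u_x\rangle,\qquad
|v\rangle=\sum_y\sqrt{q(y)}\,|y\rangle|v_y\rangle, \tag{4}
$$
where the sums run over outcomes of positive probability and $u_x,v_y$ are unit vectors. Then $|u\rangle\langle v|$ has the form in Eq. (2), with coefficient matrix $\sqrt p\sqrt q^{\,T}$ and $G_{xy}=|u_x\rangle\langle v_y|$.

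This matrix is expensive because it connects distant strings. We first show that it can be replaced by a short-range matrix if $p$ and $q$ are nearly flat. We then choose axes that make them nearly flat in most rounds.

### 3.1 Approximating a nearly flat block

Set $t=r^{-1/2}$. For a matrix $c$, let $|c|$ denote its entrywise absolute value.

**Lemma 1.** *Let $r\ge25$, $L\ge1$ and $m\ge15rL$. Let $p,q$ be nonnegative functions on $\{\pm1\}^m$, each of total mass at most one. Suppose that $p\le2^{-m}e^{\ell m/r}$ and $q\le2^{-m}e^{\ell'm/r}$ for integers $\ell,\ell'\ge1$. Then there is a real matrix $c$ with*
$$
\|c-\sqrt p\sqrt q^{\,T}\|\le4e^{-L},\qquad \|\,|c|\,\|\le e^{4L/t}.
$$
*Moreover, $c_{xy}=0$ unless $p(x)q(y)>0$ and $x,y$ are within distance $3(\ell+\ell')tm$.*

The proof is in Appendix A. It transports $p$ and $q$ to the uniform distribution, following the ideas of Strassen [14] and Marton [15]. It then writes complete mixing as an approximate signed combination of weak bit-flip noise. Similar extrapolations appear in population recovery [16] and, for typical targets, in Ref. [9].

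The bound on $\||c|\|$ controls how errors from later rounds are amplified. It is essential that this bound does not grow with $m$.

### 3.2 Choosing the axes

For a unit vector $u$ on $\nu$ qubits, vectors $a_1,\dots,a_\nu\in\mathbb R^3$ and $\lambda>0$, define
$$
H_a=\frac1\nu\sum_i\left(2P_i(a_i)-|a_i|^2\right),\qquad
\Phi_\lambda(u)=\max_a\left[-\frac1\lambda\ln\langle u|e^{-\lambda H_a}|u\rangle\right].
$$
One can view $a$ as a prediction of the Bloch vectors and $H_a$ as its score.

The $i$th summand has eigenvalues $\pm2|a_i|-|a_i|^2\le1$. If $|a_i|>1$, shortening $a_i$ to unit length raises both eigenvalues and keeps the eigenvectors. The maximum is therefore attained with all $|a_i|\le1$. Since $a=0$ is allowed,
$$
0\le\Phi_\lambda(u)\le1.
$$

The next lemma says that an outcome much more likely than $2^{-m}$ almost always raises this potential. Define the excess of an outcome in Eq. (4) by
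$$
\Delta(x)=\max\left\{0,\ \tfrac1m\ln\big(2^mp(x)\big)\right\}.
$$

**Lemma 2.** *Let $\nu\ge2m$ and $0<\lambda\le m/6$. Let $a$ attain $\Phi_{2\lambda}(u)$ with $|a_i|\le1$, and fix unit axes $e_i\perp a_i$. Measure a uniformly random block $B$ of $m$ qubits along these axes. Then*
$$
\mathbb E_B\sum_xp(x)\exp\Big(\lambda\big[\Phi_{2\lambda}(u)+\Delta(x)-\Phi_\lambda(u_x)\big]\Big)\le2e^{44\lambda^2/m}.
$$

The proof is in Appendix B. Any two vectors in $\mathbb R^3$ have a common perpendicular, so the same axes serve both $u$ and $v$. We take this observation from Ref. [10], where it is applied one qubit at a time. The use of random blocks is related to correlation rounding [17] and parallel sampling [18].

### 3.3 The estimator

Under the assumptions of Theorem 1, set
$$
m=\lfloor n/r\rfloor,\qquad n_j=n-(r-j)m,\qquad \kappa=\tfrac32\,m\sqrt r\ln r,
$$
$$
L_j=r^{\,r-j}\ln(12r^2/\epsilon),\qquad \lambda_j=2^{j+1}rL_1,
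$$
for $j=1,\dots,r$. Here $n_j$ is the number of unmeasured qubits when $j$ rounds remain.

For $r\ge25$ we have $L_r\le r\ln(2/\epsilon)$, and so $m\ge\frac12r^{2r-2}L_r$. Also $\lambda_{r-1}=(2r)^rL_r$ and $(r/2)^r\ge176r^3$. It follows that, for $2\le j\le r$,
$$
4rL_j\le\lambda_{j-1}\le\frac m{88r},\qquad m\ge15rL_j,\qquad e^{L_j}\ge6r^2. \tag{5}
$$

**Claim.** *For all unit vectors $u,v$ on $n_j$ qubits there is an operator $G$ with*
$$
\big\|G-|u\rangle\langle v|\big\|\le6r^2e^{-L_j} \tag{6}
$$
*whose $j$-round cost is at most*
$$
K_j(u,v)=\exp\left(2m+\kappa\left[2-\Phi_{\lambda_j}(u)-\Phi_{\lambda_j}(v)+\frac{5j}r\right]\right). \tag{7}
$$

We prove this by induction on $j$. For $j=1$ take $G=|u\rangle\langle v|$. Its cost is at most $2^{n_1}\le e^{2m}$, because $n_1<m+r\le2m$.

For $j\ge2$, write $L=L_j$ and $\lambda=\lambda_{j-1}$, so that $2\lambda=\lambda_j$. Note that $n_j\ge2m$. We construct $G$ in four steps.

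1. **Choose the axes and the block.** Take maximizers for $\Phi_{2\lambda}(u)$ and $\Phi_{2\lambda}(v)$ as in Lemma 2. At each qubit choose $e_i$ perpendicular to both. By that lemma, there is a block $B$ for which the sums for $u$ and for $v$ add up to at most $4e^{44\lambda^2/m}$.

2. **Discard exceptional outcomes.** Keep $x$ if
$$
\Phi_\lambda(u_x)\ge\Phi_{2\lambda}(u)+\Delta(x)-1/r.
$$
By Markov's inequality and Eq. (5), the discarded probability is at most $4e^{44\lambda^2/m-\lambda/r}\le4e^{-2L}$. Treat $v$ in the same way. The truncated vectors $\tilde u,\tilde v$ satisfy $\||u\rangle\langle v|-|\tilde u\rangle\langle\tilde v|\|\le4e^{-L}$.

3. **Sort the remaining outcomes.** Give $x$ the level $\ell=\lfloor r\Delta(x)\rfloor+1$, which lies in $\{1,\dots,r\}$ because $\Delta(x)\le\ln2$. Let $p_\ell$ be the restriction of $p$ to the kept outcomes of level $\ell$. On its support,
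$$
p_\ell(x)\le2^{-m}e^{\ell m/r},\qquad
\Phi_\lambda(u_x)\ge\Phi_{2\lambda}(u)+\frac{\ell-2}r. \tag{8}
$$
Define $q_{\ell'}$ likewise.

4. **Recurse.** Apply Lemma 1 to each pair $p_\ell,q_{\ell'}$ to obtain $c^{\ell\ell'}$. Let $G_{xy}$ be the approximation of $|u_x\rangle\langle v_y|$ given by the induction hypothesis. Set
$$
G=\sum_{\ell,\ell'=1}^r\sum_{x,y}c^{\ell\ell'}_{xy}\,|x\rangle\langle y|\otimes G_{xy}.
$$

We first bound the error. The maps $|x\rangle\mapsto|x\rangle|u_x\rangle$ and $|y\rangle\mapsto|y\rangle|v_y\rangle$ are isometries. If every $G_{xy}$ were exact, $G$ would therefore be within $4r^2e^{-L}$ of $|\tilde u\rangle\langle\tilde v|$.

The norm of a block matrix is at most the norm of the matrix of its block norms. For each pair of levels, the errors in the $G_{xy}$ thus contribute at most
$$
e^{4L/t}\cdot6r^2e^{-rL}\le e^{(4\sqrt r+1-r)L}\le e^{-L}.
$$
The total error is at most $(4+5r^2)e^{-L}\le6r^2e^{-L}$, which is Eq. (6).

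We next bound the cost. If $c^{\ell\ell'}_{xy}\ne0$, Eqs. (7) and (8) give
$$
K_{j-1}(u_x,v_y)\le K_j(u,v)\,e^{-\kappa(\ell+\ell'+1)/r}.
$$
The range $k=3(\ell+\ell')tm$ from Lemma 1 gives $t^{-k}=e^{\kappa(\ell+\ell')/r}$ in Eq. (2). The gain in potential therefore pays for the longer range at higher levels. Summing over levels, the cost of $G$ is at most
$$
r^2e^{4L/t}\,e^{2tm}\,e^{-\kappa/r}\,K_j(u,v).
$$
By Eq. (5), $r^2e^{4L/t}\le e^{5L/t}\le e^{tm/3}$. Since $\kappa/r=\frac32tm\ln r>4tm$, the prefactor is below one. This proves the claim.

### 3.4 Number of copies

Apply the claim with $j=r$ and $u=v=\psi$. It gives $\|G-\rho\|\le\epsilon/2$ at a cost $K$ with
$$
\ln K\le7\kappa+2m\le\frac{11\,n\ln r}{\sqrt r}.
$$
The real part of the output lies in $[-K,K]$, and its expectation is within $\epsilon/2$ of $F(\rho,\sigma)$. By Hoeffding's inequality, the mean of $N$ independent outputs deviates from this expectation by more than $\epsilon/2$ with probability at most $2e^{-N\epsilon^2/8K^2}$. This is at most $\delta$ for the $N$ in Eq. (3), which proves Theorem 1. ∎

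If $n<r^{2r}\ln(2/\epsilon)$, then $d\le(2/\epsilon)^{r^{2r}}$, and we can use the exact one-round estimator of cost $d$. Hence, **for every $\alpha>0$ there are constants $r$ and $C$ such that $r$ rounds and**
$$
d^{\alpha}\,(2/\epsilon)^{C}\ln(2/\delta)
$$
**copies suffice for all $n$, $\epsilon$, $\delta$ and all pure targets.** At fixed accuracy, this replaces the exponent $1$ of Eq. (1) and the exponent $0.9675$ of Ref. [5] by an arbitrarily small one.

## 4 Lower bound

We now show that the exponent cannot fall faster than $1/r^2$. An exponential bound for $r=1$ was proved by a different construction in Ref. [10].

**Theorem 2.** *There is a constant $c>0$ with the following property. For all $r,n\ge1$, some pure $n$-qubit target requires at least $c\,n^{-2}e^{cn/r^2}$ copies for fidelity estimation with $r$-round measurements, error $1/4$ and confidence $2/3$. This holds even if $\sigma$ is pure and the measurements depend on results from earlier copies.*

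For small $c$ the bound is trivial when $n<6r$ or $n$ is bounded. We therefore assume that $n\ge6r$ and that $n$ is large.

Fix the classical randomness, and measure any unused qubits in the last round. The outcomes of the measurement then form an orthonormal basis of product vectors $\phi$. For positive semidefinite operators $\omega,\tau$, define
$$
\mathcal B_r(\omega,\tau)=\sup\sum_\phi\sqrt{\langle\phi|\omega|\phi\rangle\langle\phi|\tau|\phi\rangle},
$$
where the supremum is over these $r$-round bases. This quantity satisfies
$$
\mathcal B_r(\omega\otimes\omega',\tau\otimes\tau')\le\mathcal B_r(\omega,\tau)\,\mathcal B_r(\omega',\tau'). \tag{9}
$$
For $r=1$ the sum factorizes. For larger $r$, the first round is a product of rounds on the two systems and leaves unnormalized product operators. We apply the induction hypothesis to each pair of outcomes, and the sum factorizes again.

### 4.1 A small system

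Take $k=6r$ qubits and the states
$$
\omega=\frac1{3k\,2^k}\sum_{\mu\in\{x,y,z\}}\Big(\sum_{i=1}^k\sigma_\mu^{(i)}\Big)^2,\qquad \tau=\frac{\mathbb 1}{2^k}.
$$
If $\phi$ has Bloch vectors $y_1,\dots,y_k$, then
$$
2^k\langle\phi|\omega|\phi\rangle=1+\frac{|\sum_iy_i|^2-k}{3k}\ge\frac23.
$$

Run any $r$-round measurement on $\tau$. The observed Bloch vectors are $y_i=s_ie_i$, where the $s_i$ are fresh uniform signs. Let $k_j$ be the number of qubits in round $j$, and let $Y_j$ be the sum of the $y_i$ observed up to that round. Put
$$
Q_j=1+\frac{|Y_j|^2-(k_1+\dots+k_j)}{3k}.
$$
The sum defining $\mathcal B_r(\omega,\tau)$ equals $\mathbb E\sqrt{Q_r}$. We have $Q_0=1$, $Q_j\ge2/3$ and
$$
Q_j-Q_{j-1}=\frac2{3k}\Big(\sum_is_i\,e_i\cdot Y_{j-1}+\sum_{i<i'}s_is_{i'}\,e_i\cdot e_{i'}\Big),
$$
with sums over the qubits of round $j$. Thus $Q_j$ is a positive martingale.

Let $v_j$ be the conditional variance of this increment. The Gram matrix of the axes has rank at most three and trace $k_j$, so $\sum_{i,i'}(e_i\cdot e_{i'})^2\ge k_j^2/3$. On every path,
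$$
\sum_jv_j\ge\frac2{9k^2}\sum_j\Big(\frac{k_j^2}3-k_j\Big)\ge\frac2{9k^2}\Big(\frac{k^2}{3r}-k\Big)=\frac1{27r}.
$$

Write $\mathbb E_j$ for the expectation conditional on the rounds before $j$. The Cauchy–Schwarz and Bonami inequalities give
$$
\sqrt{Q_{j-1}}-\mathbb E_j\sqrt{Q_j}
=\frac{\mathbb E_j(\sqrt{Q_j}-\sqrt{Q_{j-1}})^2}{2\sqrt{Q_{j-1}}}
\ge\frac{(\mathbb E_j|Q_j-Q_{j-1}|)^2}{8Q_{j-1}^{3/2}}
\ge\frac{v_j}{648\,Q_{j-1}^{3/2}}.
$$
By the maximal inequality, all $Q_j$ stay below $2$ with probability at least $1/2$. Sum over $j$ and take expectations. Since $2\cdot27\cdot648\cdot2^{3/2}<10^5$,
$$
\mathcal B_r(\omega,\tau)\le1-10^{-5}/r.
$$

Let $\Omega$ consist of $\lfloor n/6r\rfloor\ge n/12r$ copies of $\omega$, with any leftover qubits maximally mixed. Equation (9) gives, for an absolute constant $c'>0$,
$$
\mathcal B_r(\Omega,\mathbb 1/d)\le e^{-c'n/r^2}. \tag{10}
$$

### 4.2 Passing to pure states

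Let $g,g'$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Set $u=\Omega^{1/2}g$ and $v=g'/\sqrt d$.

Since $\|\omega\|\le k2^{-k}\le2^{-k/2}$, we have $\mathrm{Tr}\,\Omega^2\le d^{-1/2}$. The squared norms of $u$ and $v$ have mean one and variances $\mathrm{Tr}\,\Omega^2$ and $1/d$. Also $\mathbb E|\langle u|v\rangle|^2=1/d$. With probability tending to one, both norms are therefore $1+o(1)$ and $\langle u|v\rangle=o(1)$.

For a fixed product vector $\phi$, the ratio $|\langle\phi|u\rangle|^2/\|\Omega^{1/2}\phi\|^2$ is exponentially distributed with mean one. The unit product vectors have a $3^{-n}$-net of size $e^{O(n^2)}$. By a union bound, with probability tending to one,
$$
|\langle\phi|u\rangle|\le O(n)\,\|\Omega^{1/2}\phi\|,\qquad |\langle\phi|v\rangle|\le O(n)\,d^{-1/2} \tag{11}
$$
on the net. These bounds extend to all unit product vectors, because $\|\Omega^{1/2}\phi\|$ and $d^{-1/2}$ are both at least $3^{-n/2}$.

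Fix $u,v$ with all these properties. Normalize them, and choose the phase of $v$ so that $\mathrm{Re}\langle u|v\rangle=0$. The vectors $\psi_\pm=(u\pm v)/\sqrt2$ are then normalized and have overlap $o(1)$. Their projectors differ by $|u\rangle\langle v|+|v\rangle\langle u|$. By Eqs. (10) and (11), their outcome distributions in any $r$-round basis have total variation distance at most
$$
\sum_\phi|\langle\phi|u\rangle|\,|\langle\phi|v\rangle|\le O(n^2)\,e^{-c'n/r^2}. \tag{12}
$$

Coupling the two experiments one copy at a time shows that $N$ copies give distance at most $N$ times this bound, even with adaptivity between copies. An estimator for the target $\psi_+$ must distinguish $\psi_+$ from $\psi_-$, which requires distance at least $1/3$. This proves Theorem 2. ∎

The same pair of states shows that certifying every target from polynomially many copies requires $\Omega(\sqrt{n/\log n})$ rounds. This partly answers the question about rounds in Ref. [10].

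The left side of Eq. (12) also explains why the axes must be rotated. Let $u$ and $v$ be the $n$-fold products of the qubit states with Bloch vectors $\pm(1,1,1)/\sqrt3$. Every product $\phi$ of Pauli eigenstates has $|\langle\phi|u\rangle||\langle\phi|v\rangle|=6^{-n/2}$, so the sum equals $(2/3)^{n/2}$. Protocols confined to the Pauli axes thus need $\Omega(d^{0.29})$ copies, however many rounds they use.

## 5 Conclusions

We studied grouped DFE when the local frames can be updated a limited number of times during the readout of each copy. With $r$ rounds, the optimal worst-case exponent of the dimension lies between $\Omega(r^{-2})$ and $O(r^{-1/2}\log r)$. At fixed small error, a constant number of rounds achieves any positive exponent, and $d^{o(1)}$ copies are achievable exactly when the number of rounds tends to infinity.

The improvement is asymptotic. With our unoptimized constants, the exponent in Eq. (3) drops below one only when $r$ is of order $10^5$, and the required $n$ grows very quickly with $r$. We have bounded the number of copies and make no claim about classical running time. Closing the gap between the two exponents and finding practical versions with two or three rounds remain open.

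## Appendix A: Short-range approximation

Here we prove Lemma 1. Let $U$ be the uniform distribution on $\{\pm1\}^m$.

**Transport to the uniform distribution.** For a set $A$, let $A^+$ contain the strings within distance $2\ell tm$ of $A$. McDiarmid's inequality gives
$$
p(A)\,[1-U(A^+)]\le e^{\ell m/r}e^{-4\ell^2m/r}\le e^{-3m/r}\le e^{-4L}.
$$
One of the two factors is at most $e^{-2L}$. In either case $p(A)\le U(A^+)+e^{-2L}$.

Consider the bipartite network with supplies $p$, demands $U$ and unlimited edges between strings within distance $2\ell tm$. Its minimum cut is $\min_A[p(A^c)+U(A^+)]$. The max-flow min-cut theorem therefore gives a flow $\pi(x,w)\ge0$ on these edges whose marginals satisfy
$$
\pi_1\le p,\qquad \pi_2\le U,\qquad \sum_x[p(x)-\pi_1(x)]\le e^{-2L}.
$$

Define $T_p(x,w)=\pi(x,w)/\sqrt{p(x)U(w)}$, with zero rows where $p(x)=0$. Entrywise, $T_p\sqrt U\le\sqrt p$ and $T_p^T\sqrt p\le\sqrt U$. The Schur test gives $\|T_p\|\le1$. Furthermore,
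$$
\|T_p\sqrt U-\sqrt p\|^2=\sum_{x:\,p(x)>0}\frac{[p(x)-\pi_1(x)]^2}{p(x)}\le e^{-2L}. \tag{13}
$$
Construct $T_q$ in the same way.

**Extrapolation from weak noise.** Let $D=\lceil L/t\rceil\le5L/4t$. For $j=1,\dots,D$, put $z_j=1-t-jt/D$, which lies in $[1-2t,1-t]$. Define
$$
b(z)=\prod_{j=1}^D\frac{z_j-z}{1-z_jz},\qquad \gamma_j=-\frac{b(0)}{z_j\,b'(z_j)}.
$$
We have $|b|=1$ on the unit circle and $0<b(0)\le e^{-L}$. Integrating $b(0)z^{s-1}/b(z)$ around that circle and taking residues gives
$$
\Big|\mathbf 1_{\{s=0\}}-\sum_j\gamma_jz_j^s\Big|\le e^{-L}\qquad\text{for all integers }s\ge0. \tag{14}
$$

Since $1-z_iz_j\le4t$, we have $|b'(z_j)|\ge(j-1)!\,(D-j)!/(4D)^{D-1}$. Also $b(0)/z_j\le1$. Hence
$$
\sum_j|\gamma_j|\le\frac{(8D)^{D-1}}{(D-1)!}\le(8e)^D\le e^{4L/t}. \tag{15}
$$

Let $R_z$ be the stochastic matrix that flips each bit independently with probability $(1-z)/2$. It has eigenvalue $z^s$ on parities of $s$ bits. The projector onto constant functions is $\sqrt U\sqrt U^{\,T}$. By Eq. (14), $\sum_j\gamma_jR_{z_j}$ is within $e^{-L}$ of this projector.

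Delete from each $R_{z_j}$ the entries at distance greater than $2tm$, and call the resulting signed sum $M$. The flip probabilities are at most $t$. By the Chernoff bound, each deleted part has row and column sums at most $e^{-tm/3}\le e^{-5L/t}$. Together with Eq. (15), this gives
$$
\|M-\sqrt U\sqrt U^{\,T}\|\le2e^{-L},\qquad \|\,|M|\,\|\le e^{4L/t}. \tag{16}
$$

**The matrix $c$.** Set $c=T_pMT_q^T$. Equations (13) and (16) give $\|c-\sqrt p\sqrt q^{\,T}\|\le4e^{-L}$. The entrywise bound $|c|\le T_p|M|T_q^T$ gives $\||c|\|\le e^{4L/t}$. The rows and columns of $c$ vanish outside the supports of $p$ and $q$. Its range is at most $2(\ell+\ell'+1)tm\le3(\ell+\ell')tm$. ∎

## Appendix B: Growth of the potential

Here we prove Lemma 2. Draw the block in a uniformly random order $i_1,\dots,i_m$. Let $\nu'=\nu-m\ge m$. A prime on $H$ denotes the score operator on the $\nu'$ qubits outside $B$, normalized by $\nu'$. Expectations include the ordered block and the outcome $x$.

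**The old prediction keeps its score.** The summands of $H_a$ commute and have eigenvalues in $[-3,1]$. Hoeffding's inequality in their common eigenbasis gives
$$
\mathbb E_B\,e^{-2\lambda H'_a}\le e^{8\lambda^2/m}e^{-2\lambda H_a}.
$$
The state $\sum_xp(x)|u_x\rangle\langle u_x|$ is the marginal of $u$ outside $B$. Since $a$ attains $\Phi_{2\lambda}(u)$,
$$
\mathbb E\,\langle u_x|e^{2\lambda(\Phi_{2\lambda}(u)-H'_a)}|u_x\rangle\le e^{8\lambda^2/m}. \tag{17}
$$

**The outcome supplies a new prediction.** For the analysis, let $\xi\in\{\pm1\}^\nu$ be the result of measuring all qubits of $u$ along the axes $e_i$. It is independent of the ordered block, and $x=\xi_B$. Define
$$
\mu_i^k=\mathbb E[\xi_i\mid\xi_{i_1},\dots,\xi_{i_{k-1}}],\qquad
g_k(i)=\mu_i^k\xi_i-\tfrac14(\mu_i^k)^2\in[-\tfrac54,\tfrac34],
$$
where the indices are held fixed in the conditional expectation. The chain rule gives $2^mp(x)=\prod_k(1+\mu^k_{i_k}\xi_{i_k})$. Since $\ln(1+y)\le y-y^2/4$ for $-1<y\le1$,
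$$
\frac1m\ln\big(2^mp(x)\big)\le\frac1m\sum_{k=1}^mg_k(i_k).
$$

Let $s_k$ be the average of $g_k(i)$ over $i\notin\{i_1,\dots,i_{k-1}\}$, and let $s'_k$ be its average over $i\notin B$. Put
$$
Y_1=\frac1m\sum_k[g_k(i_k)-s_k],\qquad Y_2=\frac1m\sum_k(s_k-s'_k).
$$
Given $\xi$, the terms of $Y_1$ are martingale differences with conditional range at most two. Hence $\mathbb Ee^{\theta Y_1}\le e^{\theta^2/2m}$.

Given $\xi$ and $i_1,\dots,i_{k-1}$, the complement of $B$ is a uniform sample of size $\nu'$ from the remaining indices. Hence $\mathbb Ee^{\theta(s_k-s'_k)}\le e^{\theta^2/2m}$, and convexity gives the same bound for $Y_2$. By the Cauchy–Schwarz inequality,
$$
\mathbb Ee^{2\lambda(Y_1+Y_2)}\le e^{8\lambda^2/m}.
$$

We now average the successive predictions, as in online-to-batch conversion [19]. If $2^mp(x)\ge1$, set
$$
h_i=\frac{e_i}{2m}\sum_k\mu_i^k\qquad(i\notin B).
$$
These vectors depend only on the ordered block and $x$, and $|h_i|\le1/2$. The operator $H'_h$ is diagonal in the basis defined by the $e_i$. By concavity, its eigenvalue at $\xi$ is at least
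$$
\frac1m\sum_ks'_k\ge\Delta(x)-Y_1-Y_2.
$$
If $2^mp(x)<1$, set $h=0$, so that $\Delta(x)-H'_h=0$. The two cases together give
$$
\mathbb E\,\langle u_x|e^{2\lambda(\Delta(x)-H'_h)}|u_x\rangle\le2e^{8\lambda^2/m}. \tag{18}
$$

**The two scores add.** Since $h_i\perp a_i$, we have $H'_{a+h}=H'_a+H'_h$. Consider
$$
W=e^{\lambda H'_a}\,e^{-\lambda H'_{a+h}}\,e^{\lambda H'_h}.
$$
The scalar terms cancel. Thus $W$ is a tensor product of $\nu'$ factors $e^Ae^{-A-A'}e^{A'}$, with $\|A\|\le2\lambda/\nu'$ and $\|A'\|\le\lambda/\nu'$.

The first-order terms in each factor cancel as well. With $s=6\lambda/\nu'\le1$, each factor has norm at most $e^s-s\le1+s^2$. Therefore $\|W\|\le e^{36\lambda^2/m}$, and
$$
e^{-\lambda\Phi_\lambda(u_x)}\le\langle u_x|e^{-\lambda H'_{a+h}}|u_x\rangle
\le e^{36\lambda^2/m}\,\|e^{-\lambda H'_a}u_x\|\,\|e^{-\lambda H'_h}u_x\|.
$$

Multiply by $e^{\lambda[\Phi_{2\lambda}(u)+\Delta(x)]}$ and take expectations. The Cauchy–Schwarz inequality with Eqs. (17) and (18) bounds the result by $\sqrt2\,e^{44\lambda^2/m}$. This proves Lemma 2. ∎
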